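# HOW MUCH TRELLIS CAN FEEDBACK REPLACE? A SHARP BUDGET–WIDTH THRESHOLD FOR MULTI-BIT LLM WATERMARKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`TrellisMark` protects a payload in two ways. It couples $w$ neighboring symbols, at a decoding cost exponential in $w$, and it adapts the watermark strength online under a KL budget. We ask how far the second mechanism can replace the first. For $N$ payload symbols, $T\gg N$ tokens, fresh keys and i.i.d. next-token distributions, we identify a critical budget $B_0=\Theta(N)$. With budget $\kappa B_0$, $\kappa>1$, and $T\ll N\log^2N$, the least width at which some allocation policy achieves exact recovery is asymptotic to

$$C\,\big(\sqrt\kappa-\sqrt{\kappa-1}\big)\sqrt{N/T}\,\log N,$$

with $C$ explicit. A policy using one forward–backward pass per token attains this threshold with $N^{o(1)}$ trellis states and an unchanged detector. Policies that ignore the competing paths need polynomially many states at the same budget.

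## 1 INTRODUCTION

Multi-bit watermarks let a model provider recover an identifier from generated text. Their usefulness depends on how much they distort the model and how much computation recovery takes. `TrellisMark` (Anonymous, 2027) has a control for each. Every token carries evidence about a window of $w$ payload symbols, and a Viterbi decoder with $q^{w-1}$ states combines this evidence. Meanwhile, the encoder follows the decoder's scores and decides how much KL divergence to spend on each token.

The two mechanisms have been analyzed separately. The recovery bound of Anonymous (2027) assumes a score margin and does not involve the budget. The regret bound involves the budget but concerns a surrogate reward. Yet both mechanisms guard against the same event, in which a competitor overtakes the payload on a short stretch of the trellis. This leads to our question: *under a given KL budget, how narrow can the trellis be if strength is allocated optimally?*

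The theory of convolutional codes suggests a width of order $\log N$, because each of $N$ locations must fail with probability below $1/N$. We show that this is far from optimal. Suppose each stage receives $n\approx T/N$ tokens. A budget of order $N$ buys an average strength of order $n^{-1/2}$, and hence local margins of order $w\sqrt n$. At constant strength, noise erases such a margin with probability $e^{-\Theta(w)}$. An encoder that switches to full strength when the margin is in danger reduces this probability to $e^{-\Theta(w\sqrt n)}$. We show that this protection can be made asymptotically free, and that no policy improves on it.

Our contributions are:

- We determine the threshold width, including its constant, for every alphabet, number of heads, match reward, strength cap and nondegenerate law of next-token distributions.
- We give an explicit policy that attains the threshold, without assuming a score margin.
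- We prove a strong converse over adaptive policies. Its main step shows that a budget of order $N$ cannot suppress the best local competitors.
- We prove that the improvement requires tracking competitors.

## 2 Related Work

**Multi-bit Watermarking.** Our starting point is `TrellisMark`, whose allocation rule already uses the margins of competing paths. PathMark (Qiu et al., 2026) also encodes payloads as trellis paths, with guarantees on distribution preservation and false positives. Gilani et al. (2026) characterize distortion-free capacity in the i.i.d. model that we adopt, using a decoder exponential in the payload length. None of these results relates width to budget.

**Adaptive Embedding.** Cai et al. (2026) tune a zero-bit watermark online against KL distortion. Gloaguen et al. (2026) redirect embedding toward weak bits while keeping the decoder fixed. For images, Miller et al. (2004) modify a known host until a trellis decoder separates the message from its competitors. We take the principle of defending weak margins from this line of work and determine its limit for `TrellisMark`.

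**Convolutional Codes and Feedback.** Without feedback, the error exponent per unit of constraint length is finite (Viterbi, 1967). Our optimization over detour lengths is analogous to the one in Forney (1974). Feedback gives much better reliability when the encoder and decoder are designed together (Sahai, 2006; Polyanskiy et al., 2011), often by spending high power on rare events (Mirghaderi et al., 2010). Here feedback controls only one bounded, nonnegative scalar. The code is fixed, and the detector knows neither the policy nor the language model. We know of no earlier threshold for this problem.

## 3 Problem Formulation

**Embedding.** The payload is $\mathbf s\in\mathbb F_q^N$, extended by zeros outside $[N]$. There are $\bar N=N+w-1$ stages, and stage $j$ reads the window $\mathbf s_{(j)}=(s_{j-w+1},\dots,s_j)$. Put $n=T/\bar N$.

At step $t$, the key supplies a stage $J_t$ and, for each head $h\in[H]$, a vector $\mathbf a_{t,h}\in\mathbb F_q^w$ and a coloring $\chi_{t,h}$ of the finite vocabulary by $\mathbb F_q$. The token $y_t$ is drawn from

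$$q_t(v)\propto p_t(v)e^{\delta_t\rho(K_t(v))},\qquad K_t(v)=\sum_{h=1}^H\mathbf 1\{\chi_{t,h}(v)=\langle\mathbf a_{t,h},\mathbf s_{(J_t)}\rangle\}.$$

Here $\rho(0)=0$ and $\rho(k)=1+\beta(k-1)$ for $k\ge1$, with $\beta\in[0,1]$. The step costs $D_t=D_{\rm KL}(q_t\|p_t)$.

**Detection.** The detector uses Viterbi decoding to maximize

$$S_T(\mathbf s')=\sum_{t\le T}\sum_h\mathbf 1\{\chi_{t,h}(y_t)=\langle\mathbf a_{t,h},\mathbf s'_{(J_t)}\rangle\}.$$

**Source and key model.** All keyed quantities are independent and uniform, as in the random-key model without repeated contexts. Each $p_t$ is drawn from a fixed law, independently of the past and the keys. Write $\nu(p)=1-\sum_vp(v)^2$, and assume $\nu:=\mathbb E\,\nu(p_t)>0$.

**Policies.** A *policy* chooses $\delta_t\in[0,\delta_{\max}]$ from the payload, the entire past, private randomness, and the current $p_t$, $J_t$ and $(\mathbf a_{t,h})_h$. It may use everything except the current colorings. This includes the allocation rule of `TrellisMark`. Appendix D also covers that rule's final budget clipping, which does read the colorings.

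Our objective is the event

$$\mathcal S(B)=\Big\{\mathbf s\text{ is the unique maximizer of }S_T,\ \text{ and }\ \sum_{t\le T}D_t\le B\Big\}.$$

Throughout, $q,H,\beta,\delta_{\max}>0$ and the law of $p_t$ are fixed, except that $\beta=0$ is also allowed. Logarithms are natural, and "w.h.p." means with probability tending to one.

## 4 The Budget–Width Threshold

### 4.1 Critical Budget and Ruin Exponent

Let $K\sim\mathrm{Bin}(H,1/q)$, and define

$$\sigma^2=\operatorname{Var}K=\frac{H(q-1)}{q^2},\qquad \xi=\nu\operatorname{Corr}(K,\rho(K))^2,\qquad B_0=\frac{N\log q}{\xi}.$$

Let $K^{\max}$ be the match count of a token sampled at strength $\delta_{\max}$, independent of $K$. The convex function

$$\varphi(\lambda)=\mathbb E\,e^{-\lambda(K^{\max}-K)}$$

satisfies $\varphi(0)=1$, $\varphi'(0)<0$ and $\varphi(\infty)=\infty$. Let $\theta$ be the positive solution of $\varphi(\theta)=1$. This is the Cramér–Lundberg ruin exponent of a margin defended at full strength. For $\kappa\ge1$, set

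$$w^*(\kappa)=\big(\sqrt\kappa-\sqrt{\kappa-1}\big)\,\frac{\log N}{\theta\sigma}\sqrt{\frac{2}{n\log q}}.\tag{1}$$

### 4.2 Exact Recovery

**Theorem 1 (Sharp threshold).** *Fix $\kappa>0$ and $\varepsilon\in(0,1)$. Let $N\to\infty$ with $n\to\infty$ and $w=o(N)$.*

*(a) If $\kappa>1$, $w\to\infty$ and $w\ge(1+\varepsilon)w^*(\kappa)$, the policy of Section 5 has $\Pr[\mathcal S(\kappa B_0)]\to1$.*

*(b) If $\kappa>1$, $w^*(\kappa)\to\infty$ and $w\le(1-\varepsilon)w^*(\kappa)$, every policy has $\Pr[\mathcal S(\kappa B_0)]\to0$.*

*(c) If $\kappa<1$ and $w\to\infty$, every policy has $\Pr[\mathcal S(\kappa B_0)]\to0$.*

Put $w_c=w^*(1)$. For growing $w$ with $w/w_c$ bounded below, the theorem says that the least sufficient budget is asymptotic to

$$B^*(w)=\begin{cases}\dfrac{B_0}{4}\Big(\dfrac{w}{w_c}+\dfrac{w_c}{w}\Big)^2,&w\le w_c,\\[2mm] B_0,&w\ge w_c.\end{cases}$$

Thus width beyond $w_c$ saves no distortion to first order. Whenever $T/N\to\infty$, a budget of $(1+\varepsilon)B_0$ suffices with $N^{o(1)}$ states. At $T=N\log N$ the required width is of order $\sqrt{\log N}$, and at $T=N\log^2N$ the width may grow arbitrarily slowly.

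**High-entropy text.** Take $\beta=1$ and let $\max_vp_t(v)\to0$. Then $\xi\to1$, so $B_0$ approaches $N\log q$, which Fano's inequality requires of any watermark. Also $K^{\max}$ tends to $\mathrm{Bin}\big(H,e^{\delta_{\max}}/(e^{\delta_{\max}}+q-1)\big)$, and substitution in $\varphi$ gives $\theta\to\delta_{\max}$. In this limit $w^*\propto H^{-1/2}$. Extra heads therefore keep reducing the width, although the recovery bound of Anonymous (2027) stops improving at $H=2$.

**Origin of the constant.** The natural unit of score per stage is $u=\sigma\sqrt{2n\log q}$. On a stretch of $\ell=xw$ stages, the budget buys the payload an excess score of $\sqrt\kappa\,u\ell$. The best of the roughly $q^{\ell-w}$ local competitors obtains $u\sqrt{\ell(\ell-w)}$ by chance. The worst stretch is determined by

$$\mu(A):=\min_{x\ge1}\Big\{Ax-\sqrt{x(x-1)}\Big\}=\frac{A+\sqrt{A^2-1}}2,\qquad A>1.\tag{2}$$

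The substitution $x=(1+\cosh y)/2$ proves this identity and shows that the minimizer exceeds 1. The remaining margin must survive ruin at $N$ locations, which leads to

$$\theta\,\mu(\sqrt\kappa)\,u\,w^*(\kappa)=\log N.\tag{3}$$

This is Eq. 1. Appendices A–D give the proof.

### 4.3 Competitor-Blind Policies

Write $\tilde\chi_{t,h}=\chi_{t,h}-\langle\mathbf a_{t,h},\mathbf s_{(J_t)}\rangle$ for the coloring relative to the target. Call a policy *blind* if it uses the key only through the stages and the past $\tilde\chi$. Blind policies include constant strength and every rule based on entropy, past tokens, spent budget, or the payload's own local scores.

**Theorem 2 (Tracking competitors is necessary).** *In the setting of Theorem 1, suppose that $w\to\infty$ and $w\le(1-\varepsilon)\log N/(\kappa\log q)$. Then every blind policy has $\Pr[\mathcal S(\kappa B_0)]\to0$.*

Among growing widths, blind policies therefore need $N^{1/\kappa-o(1)}$ states, however long the text is.

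## 5 Online Strength Allocation

### 5.1 Slack from Trellis Scores

For a difference $\Delta\in\mathbb F_q^N$, define its margin and its set of affected stages by

$$M_t(\Delta)=S_t(\mathbf s)-S_t(\mathbf s+\Delta),\qquad U(\Delta)=\{j:\Delta_{(j)}\ne0\}.$$

A nonzero $\Delta$ is a *detour* if $U(\Delta)$ is an interval. Its length $\ell=|U(\Delta)|$ is at least $w$, and at most $q^{\ell-w+1}$ detours share a given interval. Every nonzero difference splits into detours whose margins add. Recovery therefore holds exactly when every detour has a positive final margin.

Given $\kappa>1$ and $\varepsilon$, fix $A>1$ and $\eta>0$ with

$$A+3\eta<\sqrt\kappa,\qquad(1+\varepsilon)\mu(A)>\mu(\sqrt\kappa).\tag{4}$$

Let $\delta_0$ be the constant strength that raises the expected match count by $(A+3\eta)u/n$. Define the reserve $m=\mu(A)uw$. The *slack* of a detour of length $\ell$ is

$$R_t(\Delta)=M_t(\Delta)+\big[(A+3\eta)(1-t/T)-\eta\big]u\ell-m.\tag{5}$$

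This is the final margin forecast under strength $\delta_0$, less the reserve and a small allowance per stage.

### 5.2 Online Strength Selection

Let $\underline R_t$ be the least value of $R_{t-1}(\Delta)$ over detours with $J_t\in U(\Delta)$. We set $\delta_t=\delta_{\max}$ if $\underline R_t\le0$, and otherwise

$$\delta_t=\min\Big\{\delta_{\max},\ \delta_0\max\big\{1,\ (\eta uw/\underline R_t)^2\big\}\Big\}.\tag{6}$$

The policy usually runs at $\delta_0$ and reaches full strength when a forecast falls to the reserve. The gradual increase makes the extra cost negligible even when $w$ grows very slowly.

**Complexity.** Index branches by difference windows and delete the zero branches. Detours are then the paths that start and end in the zero state, at arbitrary stages. Since $R_t+m$ is additive over branches, one forward–backward pass computes $\underline R_t$. The cost is $O((N+H)q^w)$ per token, as for the original rule.

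## 6 Conclusion

We determined how much trellis width online strength allocation can replace. Under a budget linear in the payload, the optimal width is of order $\sqrt{N/T}\log N$, and reaching it requires tracking competing paths.

The results are asymptotic, and we make no empirical claim for short payloads. They concern unedited text, fresh keys, i.i.d. next-token distributions and the match-count detector. We have not determined whether the original primal–dual rule attains the threshold, or whether unrestricted access to the current colorings can lower it.

## A One-Step Evidence and Distortion

Constants $c,C>0$ may depend on the fixed parameters, but not on $N,n,w$. Inequalities are asserted for large $N$.

Define the *residual* $e_t=(\tilde\chi_{t,h}(y_t))_h\in\mathbb F_q^H$, and let $K_t=K_t(y_t)$ count its zeros. The increment of $M_t(\Delta)$ is

$$X_t(\Delta)=\sum_h\Big(\mathbf 1\{e_{t,h}=0\}-\mathbf 1\{e_{t,h}=\langle\mathbf a_{t,h},\Delta_{(J_t)}\rangle\}\Big).\tag{7}$$

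Suppose $J_t\in U(\Delta)$ and $\delta_t$ does not depend on the current coefficient vectors. Then $X_t(\Delta)=K_t-K$, where $K\sim\mathrm{Bin}(H,1/q)$ is independent of $e_t$.

**Lemma 1 (Monotone coupling).** *For any policy, one can construct residuals $e_t^\delta$, $0\le\delta\le\delta_{\max}$, with $e_t=e_t^{\delta_t}$, such that Eq. 7 is nondecreasing in $\delta$ for all $\Delta$ simultaneously. For fixed $\delta$, the variable $e_t^\delta$ has a fixed law and is independent of the past and of $(J_t,(\mathbf a_{t,h})_h)$. For $\delta=0$ this law is uniform.*

*Proof.* The colorings $\tilde\chi_{t,h}$ are uniform and independent of everything the policy sees, and sampling depends only on their zero patterns. So the conditional law of $e_t$ depends only on $(p_t,\delta_t)$, and by symmetry it is uniform given $K_t$. Since $\rho$ is nondecreasing, $K_t$ is stochastically nondecreasing in $\delta_t$.

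Given $p_t$, generate the counts $K_t^\delta$ from one uniform variable by quantile coupling. Draw a uniform vector with nonzero coordinates and a random order of the heads, and set the first $K_t^\delta$ coordinates to zero. Raising $\delta$ only turns coordinates to zero. Each such change takes a summand of Eq. 7 from a value at most 0 to a value at least 0. ∎

Let $g(\delta,p)=\mathbb E[K_t]-H/q$ and $d(\delta,p)=\mathbb E[D_t]$, given $\delta_t=\delta$ and $p_t=p$. Write $\bar g(\delta)$ and $\bar d(\delta)$ for their averages over $p$.

**Lemma 2 (Gain and cost).** *We have $D_t\le H^2\delta_t^2$. Up to factors in $[e^{-2H\delta},e^{2H\delta}]$,*

$$g(\delta,p)=\delta\,\nu(p)\operatorname{Cov}(K,\rho(K)),\qquad d(\delta,p)=\tfrac12\delta^2\,\nu(p)\operatorname{Var}\rho(K).$$

*Proof.* For fixed colorings, the $\delta$-derivative of the mean match count is $\operatorname{Cov}_{q_t}(K_t,\rho(K_t))$, and that of the cost is $\delta\operatorname{Var}_{q_t}\rho(K_t)$. Write the covariance as

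$$\tfrac12\sum_{v\ne v'}q_t(v)q_t(v')\big(K_t(v)-K_t(v')\big)\big(\rho(K_t(v))-\rho(K_t(v'))\big),$$

and similarly the variance. All terms are nonnegative, and $q_t(v)/p(v)\in[e^{-H\delta},e^{H\delta}]$. Replace $q_t$ by $p$, average over the colorings, and integrate in $\delta$. ∎

In particular,

$$\delta_0=\Theta(n^{-1/2}),\qquad T\bar d(\delta_0)=\big((A+3\eta)^2+o(1)\big)B_0.\tag{8}$$

We also use binomial moderate deviations (Dembo & Zeitouni, 1998, Theorem 3.7.1). If $Z$ is a centered binomial with success probability $1/q$ and variance $v$, and $\sqrt v\ll y\ll v$, then

$$\Pr[Z\ge y]=\exp\big(-(1+o(1))y^2/(2v)\big).\tag{9}$$

## B Recovery and Cost of the Policy

This appendix proves Theorem 1(a). By Eq. 2, a detour of length $\ell$ starts with slack

$$R_0(\Delta)\ge2\eta u\ell+u\sqrt{\ell(\ell-w)}.\tag{10}$$

**Lemma 3 (Low slack is rare).** *For every $t\le T$ and every interval $I$ of length $\ell\ge w$,*

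$$\Pr\big[\exists\Delta:\ U(\Delta)=I,\ R_t(\Delta)<\eta u\ell\big]\le(q+1)q^{-\eta^2\ell/5}.$$

*Proof.* Since $\delta_t\ge\delta_0$, Lemma 1 reduces the claim to constant strength $\delta_0$. Let $W(\Delta)$ be the score of $\mathbf s+\Delta$ on $I$ up to time $t$, with $H/q$ subtracted for each token that selects $I$. Then

$$R_t(\Delta)-R_0(\Delta)=\big(W(0)-\mathbb EW(0)\big)-W(\Delta).$$

Both terms are sums of bounded, centered, independent variables, with total variance at most $(1+o(1))\sigma^2n\ell$. By Bernstein's inequality, a one-sided deviation of $yu\ell$ has probability at most $q^{-(1-o(1))y^2\ell}$, uniformly in $\ell$ and in bounded $y$.

By Eq. 10, low slack requires either $W(0)-\mathbb EW(0)\le-\eta u\ell/2$, or $W(\Delta)\ge(\eta/2+\sqrt{1-w/\ell})u\ell$ for one of at most $q^{\ell-w+1}$ detours. A union bound finishes the proof. ∎

Fix a detour of length $\ell$, and put $Y_t=R_t-R_{t-1}=X_t-\bar g(\delta_0)\ell/\bar N$. Write $\mathbb E_{t-1}$ for expectation given the past. Then $Y_t$ is bounded, $\mathbb E_{t-1}Y_t\ge0$, and $\mathbb E_{t-1}Y_t^2\le C\ell/\bar N$.

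**Lemma 4 (Barrier).** *Let $a\le R_0$ and $0<\lambda\le\theta$. Suppose $\mathbb E_{t-1}e^{-\lambda Y_t}\le1$ whenever $R_{t-1}\le a$. Then, for all $t\le T$ and $y\ge0$,*

$$\Pr[R_t\le a-y]\le(1+C\lambda^2n\ell)e^{-\lambda y}.$$

*Proof.* Let $Z_t=e^{\lambda(a-R_t)}$. If $Z_{t-1}\ge1$, then $\mathbb E_{t-1}Z_t\le Z_{t-1}$. Otherwise, Taylor expansion gives $\mathbb E_{t-1}Z_t\le Z_{t-1}+C\lambda^2\ell/\bar N$. Hence $\mathbb EZ_t\le1+C\lambda^2n\ell$. Apply Markov's inequality. ∎

**Recovery.** By Eqs. 3 and 4, there is a fixed $\lambda<\theta$ with $\lambda m\ge\log N$. If $R_{t-1}(\Delta)\le0$, every stage of $U(\Delta)$ is run at full strength. In that case

$$\mathbb E_{t-1}e^{-\lambda Y_t}=e^{\lambda\bar g(\delta_0)\ell/\bar N}\Big(1-(1-\varphi(\lambda))\frac{\ell}{\bar N}\Big)\le1,$$

because $\varphi(\lambda)<1$ and $\bar g(\delta_0)\to0$. So Lemma 4 applies with $a=0$. The event $M_T(\Delta)\le0$ is the event $R_T(\Delta)\le-m-\eta u\ell$. The failure probability is therefore at most

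$$\bar Ne^{-\lambda m}\sum_{\ell\ge w}q^\ell(1+Cn\ell)e^{-\lambda\eta u\ell}.$$

This tends to zero, since $u=\Theta(\sqrt n)\to\infty$.

**Cost.** We claim that

$$\Pr[\delta_t>z\delta_0]\le Ce^{-c\sqrt z\,w}\qquad\text{for all }z\ge1.\tag{11}$$

Condition on $J_t$, which is independent of the past. The event requires a detour through $J_t$ with slack below $\eta uw/\sqrt z$. At most $\ell$ intervals of length $\ell$ contain $J_t$. Summing Lemma 3 over $\ell\ge w$ thus proves the claim for $z\le z_0$, for any constant $z_0$.

Now let $z_0\le z<\delta_{\max}/\delta_0$, with $z_0\ge4$ large. Put $a=2\eta uw/\sqrt z$ and $\lambda=c_1z\delta_0$. When $R_{t-1}(\Delta)\le a$, Eq. 6 gives strength at least $z\delta_0/4$ throughout $U(\Delta)$. Lemma 2 then gives $\mathbb E_{t-1}Y_t\ge cz\delta_0\ell/\bar N$. For small enough $c_1$,

$$\mathbb E_{t-1}e^{-\lambda Y_t}\le1-(c\lambda z\delta_0-C\lambda^2)\ell/\bar N\le1.$$

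By Lemma 4 and Eq. 8, a given detour has slack below $a/2$ with probability at most $Cz^2\ell e^{-c_2\sqrt z\,w}$. Sum this over the at most $\ell q^\ell$ detours through $J_t$ of each length $\ell\le c_2\sqrt z\,w/(2\log q)$. Use Lemma 3 for greater lengths. Both sums are at most $Ce^{-c\sqrt z\,w}$, which proves Eq. 11.

Integrating Eq. 11 gives $\mathbb E[\delta_t^2\mathbf 1\{\delta_t>\delta_0\}]\le C\delta_0^2e^{-cw}$. Steps with $\delta_t>\delta_0$ therefore cost $o(N)$ in expectation.

The remaining steps cost at most the sum, over all $t$, of the cost that strength $\delta_0$ would incur. These costs are i.i.d. and bounded by $C/n$. By Eq. 8 and Chebyshev's inequality, their sum is $((A+3\eta)^2+o(1))B_0$ w.h.p. By Eq. 4, the total cost is below $\kappa B_0$ w.h.p. This proves Theorem 1(a). ∎

## C Local Margins under an Arbitrary Policy

**Reduction.** Fix $\kappa'>\kappa$, and from now on write $A=\sqrt{\kappa'}$. Put $d_t=d(\delta_t,p_t)$ and $g_t=g(\delta_t,p_t)$. Modify the policy to use strength zero from the first step at which $\sum d_t$ would exceed $\kappa'B_0$.

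For the modified policy, $\sum(D_t-d_t)$ is a martingale with variance $O(N)$. Outside an event of probability $o(1)$, the modification therefore triggers only after the actual cost has exceeded $\kappa B_0$. It also preserves blindness. For all the lower bounds, we may thus assume

$$\sum_td_t\le A^2B_0\quad\text{surely},\tag{12}$$

and show that w.h.p. some $\Delta$ has $M_T(\Delta)<-2H$.

**Blocks.** In the rest of this appendix, $w\to\infty$, $x\ge1$ is fixed, $\ell=\lfloor xw\rfloor$, and $T'=(1-o(1))T\le T$ is deterministic. Take $G=\lfloor\bar N/\ell\rfloor$ disjoint intervals $I_1,\dots,I_G$ of $\ell$ stages. Define

$$W_i(\Delta)=\sum_{t\le T':\,J_t\in I_i}\ \sum_h\Big(\mathbf 1\{e_{t,h}=\langle\mathbf a_{t,h},\Delta_{(J_t)}\rangle\}-\frac1q\Big).$$

If $U(\Delta)\subseteq I_i$, then $M_{T'}(\Delta)=W_i(0)-W_i(\Delta)$.

**Lemma 5 (Payload score).** *For every $\zeta>0$ there is $c>0$ such that, w.h.p., at least $cG$ blocks have $W_i(0)\le(A+\zeta)u\ell$.*

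*Proof.* For $\delta_t\le n^{-1/4}$, Lemma 2 gives

$$g_t^2\le(2+o(1))\,\sigma^2(\xi/\nu)\,\nu(p_t)\,d_t.$$

For larger $\delta_t$, it gives $g_t\le Cn^{1/4}d_t$. Cauchy–Schwarz, Eq. 12 and the law of large numbers for $\nu(p_t)$ yield, w.h.p.,

$$\sum_tg_t\le(1+o(1))\sqrt{2\sigma^2\xi TA^2B_0}+O(n^{1/4}N)=(A+o(1))u\ell G.$$

The sums $\Gamma_i=\sum_{t\le T':J_t\in I_i}g_t$ are nonnegative, so a fixed positive fraction of them are at most $(A+\zeta/2)u\ell$. Each $W_i(0)-\Gamma_i$ is a martingale sum with variance at most $H^2n\ell$, and exceeds $\zeta u\ell/2$ with probability $O(1/\ell)$. This affects only $o(G)$ blocks w.h.p. ∎

An adaptive policy can correlate the residuals with the code, so it might also depress the competitors' scores. To exclude this, we show that under uniform residuals the absence of a strong competitor is *superexponentially* unlikely. The proof combines the second-moment and concentration argument of Frieze (1990) with the use of additional random cosets, familiar from covering codes (Cohen, 1983).

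Let $x>1$, $\alpha=\sqrt{1-1/x}$ and $0<\zeta<\alpha$. Call block $i$ *covered* if some $\Delta$ satisfies

$$U(\Delta)\subseteq I_i,\qquad|U(\Delta)|\ge\ell-\sqrt\ell,\qquad W_i(\Delta)\ge(\alpha-3\zeta)u\ell.$$

Let $\mathcal C=(J_t,\mathbf a_{t,h})_{t,h}$ denote the code. Let $\pi_i(\mathcal C)$ be the probability that block $i$ is not covered, given $\mathcal C$, when the residuals are independent and uniform.

**Lemma 6 (Covering).** *For every fixed $\Lambda$, $\Pr[\pi_i(\mathcal C)>e^{-\Lambda\ell}]\to0$, uniformly in $i$.*

*Proof.* Number the block's stages $1,\dots,\ell$. Differences supported on positions $1,\dots,\ell-w+1$ affect only this block.

Fix integers $k$ and $b$, to be chosen below. Call stages $k,\dots,\ell-k+1$ the *core*, and split the core into $b$ nearly equal intervals, called *chunks*. Condition on the stages $(J_t)$. With probability $1-o(1)$, each chunk receives $(1+o(1))n\ell/b$ tokens and the block's other stages receive at most $4kn$. Assume this holds.

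*Step 1: independent cosets.* Choose disjoint sets $P_1,\dots,P_k\subseteq[\ell-w+1]$ of bounded size, where $P_j$ contains $j$ and $\ell-w+2-j$ and has gaps at most $w$. Every core window then meets every $P_j$. Let $V$ be the space of differences supported on the remaining positions of $[\ell-w+1]$, so that $\dim V=\ell-w-O(1)$. Let $Z_j$ be the largest centered core score in the coset $\mathbf 1_{P_j}+V$.

For core tokens, the shifted residuals $e_{t,h}-\langle\mathbf a_{t,h},(\mathbf 1_{P_j})_{(J_t)}\rangle$ are uniform and independent over $(j,t,h)$. They are also independent of the collection $\mathcal C'$ of coefficients at positions outside $\bigcup_jP_j$. Hence $Z_1,\dots,Z_k$ are i.i.d. given $\mathcal C'$.

*Step 2: second moment.* Put $\gamma=(\alpha-\zeta)^2<1-1/x$. Let $Y$ count the members of the first coset whose centered score is at least $(\alpha-\zeta)u\ell/b$ on every chunk. By Eq. 9, one member passes one chunk with probability $q^{-(\gamma+o(1))\ell/b}$. Different chunks are independent.

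Consider two members with difference $\Delta\ne0$, and put $U=U(\Delta)$. Their scores are independent on every chunk contained in $U$. The set $U$ consists of at most $x$ intervals, so at most $(1+o(1))(\ell-|U|)b/\ell+2x$ chunks are not contained in it. There are $q^{o(\ell)}$ possible sets $U$, each arising from at most $q^{|U|-w+1}$ differences. Therefore

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le q^{-(\ell-w)+o(\ell)}\Big(q^{\gamma\ell}+\max_Uq^{|U|-w+\gamma(\ell-|U|)+2x\ell/b}\Big)\le q^{2x\ell/b+o(\ell)}.$$

It follows that

$$\Pr[Z_1\ge(\alpha-\zeta)u\ell]\ge q^{-2x\ell/b-o(\ell)}.\tag{13}$$

*Step 3: concentration.* Changing the data of one token changes $Z_1$ by at most $H$. The bounded-differences inequality gives

$$\Pr[|Z_1-\mathbb EZ_1|\ge\zeta u\ell/2]\le e^{-c_0\ell},$$

with $c_0>0$ independent of $k$ and $b$. Choose $b>2x\log q/c_0$. Then Eq. 13 forces $\mathbb EZ_1\ge(\alpha-3\zeta/2)u\ell$. Say that coset $j$ *fails* if $Z_j<(\alpha-2\zeta)u\ell$. Each coset fails with probability at most $e^{-c_0\ell}$.

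*Step 4: amplification.* By Markov's inequality, w.h.p. the failure probability given $\mathcal C'$ is at most $e^{-c_0\ell/2}$. For such $\mathcal C'$, all $k$ cosets fail with conditional probability at most $e^{-kc_0\ell/2}$. By Markov's inequality again, w.h.p. they all fail with probability at most $e^{-kc_0\ell/4}$ given the whole code $\mathcal C$.

The best candidate on the core is determined by $\mathcal C$ and the core residuals. By Hoeffding's inequality, its centered score on the rest of the block is below $-\zeta u\ell$ with conditional probability at most $e^{-c\ell^2/k}$. It affects every core stage, and hence at least $\ell-\sqrt\ell$ stages. Taking $k>4\Lambda/c_0$ completes the proof. ∎

**Lemma 7 (Competitors cannot be suppressed).** *Under any policy satisfying Eq. 12, all but $o(G)$ blocks are covered w.h.p.*

*Proof.* Let $Q$ be the law of the code and residuals under the policy, and $Q_0$ their law at strength zero. The chain rule and data processing give $D_{\rm KL}(Q\|Q_0)\le\mathbb E\sum_tD_t\le A^2B_0$.

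The code has the same law under both measures. Given the code, $Q_0$ makes the residuals of different blocks independent. Let $L_i(\mathcal C)$ be the divergence between the two conditional laws of the residuals in block $i$. Superadditivity of divergence from a product measure gives $\sum_i\mathbb EL_i\le A^2B_0$. Data processing also gives

$$Q[\text{block }i\text{ is not covered}\mid\mathcal C]\le\frac{L_i(\mathcal C)+\log2}{\log(1/\pi_i(\mathcal C))}.$$

By Lemma 6, the expected fraction of uncovered blocks is at most

$$o(1)+\frac{A^2B_0/G+\log2}{\Lambda\ell}\le o(1)+\frac C\Lambda.$$

Since $\Lambda$ is arbitrary, this expectation tends to zero. ∎

By Lemmas 5 and 7, w.h.p. a fixed positive fraction of the blocks contain a difference $\Delta_i$ with

$$|U(\Delta_i)|\ge\ell-\sqrt\ell,\qquad M_{T'}(\Delta_i)\le(A-\alpha+4\zeta)u\ell.\tag{14}$$

## D Lower Bounds

We first show that no policy can defend many small margins. Let $X=K^{\max}-K$. Since $\varphi(\theta)=1$, weighting the law of $X$ by $e^{-\theta X}$ gives a probability law. Its mean is $-v_0$, where $v_0=\varphi'(\theta)>0$.

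**Lemma 8 (Late reversal).** *Let $\ell=O(\log N)$, and put*

$$m'=\frac{(1-\varepsilon/2)\log N}{\theta},\qquad\tau=\min\Big\{T,\ \Big\lfloor\frac{(1+\varepsilon/8)m'\bar N}{v_0\ell}\Big\rfloor\Big\},\qquad T'=T-\tau.$$

*Suppose that w.h.p., at time $T'$, there are at least $cN/\ell$ differences $\Delta_i$ with $M_{T'}(\Delta_i)\le m'$ whose sets $U(\Delta_i)$ are disjoint and of size $(1+o(1))\ell$. Then w.h.p. one of them has $M_T(\Delta_i)<-2H$.*

*Proof.* Condition on the history at time $T'$. By Lemma 1, it suffices to consider full strength on all remaining steps. Condition also on the remaining stages $J_t$. W.h.p., at least half of the sets $U(\Delta_i)$ receive $(1+o(1))\tau\ell/\bar N\to\infty$ further tokens. The corresponding margin changes $\Sigma_i$ are independent sums of copies of $X$.

Under the weighted law, the law of large numbers gives, w.h.p.,

$$-(1+\varepsilon/4)m'\le\Sigma_i<-M_{T'}(\Delta_i)-2H.$$

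This includes the case $\tau=T$, where $M_{T'}=0$. Undoing the weighting, the same event has probability at least

$$\tfrac12e^{-\theta(1+\varepsilon/4)m'}\ge\tfrac12N^{-1+\varepsilon/4}.$$

There are $\Omega(N/\log N)$ independent such events, so w.h.p. one occurs. ∎

**Proof of Theorem 1(b).** Passing to a subsequence, assume that $w/w^*(\kappa)$ converges.

*Positive limit.* Then $w\to\infty$ and $w=\Theta(\log N/\sqrt n)$. Let $x>1$ attain the minimum in Eq. 2. Choose $\kappa'$ close to $\kappa$, and then $\zeta$ small, so that

$$(1-\varepsilon)\big(\mu(A)+4\zeta x\big)\le(1-\varepsilon/2)\mu(\sqrt\kappa).$$

For $\ell=\lfloor xw\rfloor$, Lemma 8 has $\tau/T=O(n^{-1/2})$, so Appendix C applies at time $T'$. By Eq. 3, the margins in Eq. 14 are at most $(\mu(A)+4\zeta x)uw\le m'$. Lemma 8 gives the result.

*Zero limit.* Take blocks of length $\ell=w$, and let $\Delta_i$ be a single-symbol difference with $U(\Delta_i)=I_i$. Let $T'$ be as in Lemma 8. In the coupling of Lemma 1, with superscript 0 denoting strength zero,

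$$M_{T'}(\Delta_i)\le M^0_{T'}(\Delta_i)+2\sum_{t\le T':J_t\in I_i}(K_t-K_t^0).$$

We have $\mathbb E|M^0_{T'}(\Delta_i)|\le H\sqrt{nw}$. Lemma 2 gives $g_t^2\le Cd_t$, so Eq. 12 gives $\mathbb E\sum_t(K_t-K^0_t)=O(N\sqrt n)$. The average over blocks of $\mathbb E[M_{T'}(\Delta_i)_+]$ is therefore $O(w\sqrt n)=o(\log N)$. W.h.p., at least half of the margins are at most $m'$, and Lemma 8 applies. ∎

**Proof of Theorem 1(c).** Take $\kappa<\kappa'<1$ and $T'=T$. Choose $x$ large and $\zeta$ small so that $A-\alpha+4\zeta<0$. Eq. 14 then gives final margins tending to $-\infty$. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $x=1$ and $T'=T$. W.h.p., $\Omega(N/w)$ blocks have $W_i(0)\le(A+\zeta)uw$ and receive $(1+o(1))nw$ tokens. Let $\Delta_i$ be a single-symbol difference with $U(\Delta_i)=I_i$.

For a blind policy, the entire sequence $(J_t,e_t)_t$ is independent of the coefficient vectors. Given that sequence, the $W_i(\Delta_i)$ are therefore independent centered binomials. By Eq. 9, each exceeds $(A+2\zeta)uw$ with probability

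$$q^{-((A+2\zeta)^2+o(1))w}\ge N^{-1+\varepsilon/2},$$

provided that $\kappa'-\kappa$ and $\zeta$ are small. W.h.p. one of them does, and its margin is at most $-\zeta uw<-2H$. ∎

**Hard-budget clipping.** `TrellisMark` lowers the strength at the step that would exceed the budget, after which $q_t=p_t$. Compare this with the policy that leaves that step unclipped and then uses strength zero. The latter belongs to our class and spends at most $\kappa B_0+O(1)$, which the reduction in Appendix C absorbs.

The two runs can be coupled so that their residuals differ in at most one step. Their margins then differ by at most $2H$. Each lower bound above produces a margin below $-2H$, so it also holds for the clipped rule. In Theorem 1(a), w.h.p. clipping never occurs.
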